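\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[teo]{Remark}
\numberwithin{equation}{section}
\renewcommand{\H}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\I}{\mathcal I}
\newcommand{\ball}{\mathcal B}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\prox}{prox}

\title[Monotone Inclusions with A Priori Information]{The Complexity of Monotone Inclusions with A Priori Information: Curvature and an Optimal Forward-Backward-Half-Forward Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
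\subjclass[2020]{47H05, 65K15, 90C25, 90C60.}

\begin{document}

\begin{abstract}
We determine how many operator evaluations are needed to find, inside a prescribed bounded convex set $X$, an approximate zero of a sum of four monotone operators. Up to absolute constants, the worst-case deterministic complexity is an explicit integral which couples the diameters of the slices of $X$ with the modulus of continuity of the single-valued operators. For Lipschitzian operators, the optimal residual after $N$ evaluations has order $N^{-1/2}$ for general sets, $N^{-q/(2q-2)}$ for uniformly convex sets of power type $q>2$, and $(\ln N)/N$ for balls. In infinite dimensions, the unconstrained rate $1/N$ is out of reach for every bounded set with nonempty interior. The optimal complexity is attained by the forward-backward-half-forward algorithm, once a small force directed toward the inside of $X$ is added.

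\bigskip
\noindent\textbf{Keywords.} {\it A Priori Information, Line Search, Monotone Operator Theory, Oracle Complexity, Splitting Algorithms, Uniform Convexity.}
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the cost of solving the problem
\begin{equation}\label{e:intro}
\text{find}\quad x\in X\quad\text{such that}\quad 0\in Ax+B_1x+B_2x+B_3x,
\end{equation}
where $A$ is maximally monotone, $B_1$ is cocoercive, $B_2$ is monotone and Lipschitzian, $B_3$ is monotone and continuous, and $X$ is a closed convex set known to contain a zero. The set $X$ carries a priori information which the computed point has to respect. It appears in the forward-backward-forward method of Tseng \cite{Tseng}, in the forward-backward-half-forward (FBHF) method \cite{BD}, and in the primal-dual methods of \cite{ABGR,BL}. Brice\~no-Arias and Rold\'an \cite{BR} solved \eqref{e:intro} by an FBHF algorithm whose line search tests only $B_3$, allowing $X$ to be unrelated to the domain of $A$. Their purpose was to save operator evaluations. They proved weak convergence and measured the savings numerically, which leaves open how many evaluations the problem requires.

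The known rates fall into two groups. Methods of Tseng's type tolerate a projection onto $X$. After $N$ iterations, their best residual is $O(N^{-1/2})$ for Lipschitzian operators \cite{MS} and, up to logarithms, $O(N^{-\alpha/2})$ for $\alpha$-H\"older operators \cite{DL,Zhang}. Anchored methods reach $O(1/N)$ in the Lipschitzian case \cite{COZ,Diak,Kim,Lieder,YR}, which is optimal \cite{PR}, but these results concern $X=\H$. Adding the normal cone of $X$ to $A$ does not transfer them to \eqref{e:intro}, because a normal vector can cancel a large residual. Curvature of a feasible set is known to help conditional gradient methods \cite{GH,KAP}, and the influence of its size on objective and gap values is studied in \cite{BGMM,Loginov}. We know of no published result which determines the effect of $X$ on the complexity of \eqref{e:intro}.

We show that this effect is governed by curvature. Let $\Omega$ be the sum of the moduli of continuity of $B_1$, $B_2$, and $B_3$, and let $D(h)$ bound the diameter of the slices of $X$ of depth $h$. Suppose that we want a point of $X$ within distance $\tau$ of a point with residual $\Omega(\tau)$. Theorem~\ref{t:main} states that the worst-case number of evaluations is
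\begin{equation}\label{e:I}
\I(\tau)=\int_\tau^{+\infty}D\Big(\frac{t\,\Omega(t)}{\Omega(\tau)}\Big)^2\,\frac{dt}{t^3},
\end{equation}
up to absolute constants in the count and in the two tolerances. This holds for every $\Omega$ and every $D$, and the lower bound covers all deterministic methods, even those which know $X$ completely. It has three consequences.
\begin{itemize}
\item Without curvature, and in particular for box constraints, the iteration count of the algorithm in \cite{BR} has optimal order for every modulus of continuity.
\item With curvature, one additional term in that algorithm yields a continuum of faster rates, all of them optimal (Table~\ref{tab}).
\item The rate $1/N$ is never recovered. Even for a ball and a single cocoercive operator, the optimal rate is $(\ln N)/N$.
\end{itemize}

Several classical ideas enter the proofs. The additional term is a Browder--Tikhonov regularization \cite{Browder}, built here from the signed distance to $X$. The step-sizes decrease by stages, as in uniformly convex minimization \cite{JN}. The lower bound uses a resisting oracle \cite{NY}, local smoothing \cite{GN}, and a bounded nonlinear substitute for the shift operators of \cite{PR}.

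Section~\ref{s:2} fixes the notation. Section~\ref{s:3} contains the algorithm, the matching bounds, and a variant with line search. Section~\ref{s:4} treats sets described by nonlinear constraints, and Section~\ref{s:5} works out rates and lower bounds for particular sets.

\section{Preliminaries}\label{s:2}

Let $\H$ be a real Hilbert space of dimension at least two, with scalar product $\scal{\cdot}{\cdot}$ and closed balls $\ball(x;r)$. We follow \cite{BC} for monotone operators and convex analysis. In particular, $J_A=(\id+A)^{-1}$, and $P_C$ and $d_C$ are the projection onto and the distance to a closed convex set $C$. An operator $T$ is $\beta$-cocoercive if $\scal{x-y}{Tx-Ty}\ge\beta\|Tx-Ty\|^2$ for all $x,y$. The sum of a $\beta_1$-cocoercive and a $\beta_2$-cocoercive operator is $(\beta_1^{-1}+\beta_2^{-1})^{-1}$-cocoercive.

If $\Phi\colon\H\to\R$ is convex and $1$-Lipschitzian and $\delta>0$, then
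\begin{equation}\label{e:G}
G=(\id-\prox_{\delta\Phi})/\delta
\end{equation}
is $\delta$-cocoercive and $\|Gx\|\le1$ for every $x$. Thus $\prox_{\delta\Phi}x\in\ball(x;\delta)$, and $Gx$ depends only on the restriction of $\Phi$ to $\ball(x;\delta)$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,+\infty[$ with $\omega(0)=0$. For such a function, $\omega(t)/t$ is nonincreasing.

Let $X$ be nonempty, bounded, closed, and convex, with support function $\sigma_X$. For $\|\nu\|=1$ and $h>0$, the \emph{slice} with normal $\nu$ and depth $h$ is $S(\nu,h)=\{x\in X\mid\scal{\nu}{x}\ge\sigma_X(\nu)-h\}$. We set
\[
D_X(h)=\sup_{\|\nu\|=1}\diam S(\nu,h).
\]
A \emph{profile of size} $R>0$ is a continuous nondecreasing function $D\ge0$ on $[0,+\infty[$ such that $D^2$ is concave and $D=R$ on $[R,+\infty[$. Concavity gives
\begin{equation}\label{e:sqrt}
D(h)\ge\min\{\sqrt{Rh},R\}.
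\end{equation}
The basic examples are $D_{q,R}(h)=R\min\{1,(h/R)^{1/q}\}$ for $q\in[2,+\infty]$. The condition $D_X\le D_{q,R}$ expresses uniform convexity of power type $q$. Balls of radius $R/8$ satisfy it with $q=2$. For $q=+\infty$ it only says that $\diam X\le R$.

\section{Main Results}\label{s:3}

We study \cite[Problem~3.1]{BR} with a bounded set and with the continuity of $B_3$ quantified.

\begin{pro}\label{p:1}
Let $\beta>0$, let $L\ge0$, and let $\omega$ be a modulus. Let $X\subset\H$ be nonempty, bounded, closed, and convex. Let $B_1\colon\H\to\H$ be $\beta$-cocoercive and let $B_2\colon\H\to\H$ be monotone and $L$-Lipschitzian. Let $A$, $B_3$, and $A+B_3$ be maximally monotone, where $B_3$ is single-valued on $X\cup\dom A\subset\dom B_3$ and satisfies $\|B_3x-B_3y\|\le\omega(\|x-y\|)$ on that set. Put $B=B_1+B_2+B_3$. Find a zero of $A+B$ in $X$, given that one exists.
\end{pro}

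We write
\[
\Omega(t)=(\beta^{-1}+L)t+\omega(t)\quad\text{and, for a given $\tau>0$,}\quad\theta(t)=t\,\Omega(t)/\Omega(\tau).
\]
Both functions are increasing, and $t\le\theta(t)\le t^2/\tau$ for $t\ge\tau$.

A point $z\in X$ is a \emph{$(\delta,\eps)$-solution} if there exist $x\in\ball(z;\delta)$ and $u\in(A+B)x$ with $\|u\|\le\eps$. The auxiliary point is needed because $X$ need not lie in $\dom A$. If $A=0$, such a point satisfies $\|Bz\|\le\eps+\Omega(\delta)$.

A \emph{query} at $z$ returns $(B_1z,B_2z,B_3z)$. A \emph{method} is any deterministic rule which knows $X$, $A$, $\beta$, $L$, and $\omega$, chooses queries according to the previous answers, and returns a point of $X$. Its queries may lie outside $X$.

We begin with two geometric lemmas. The first shows that every set has a profile, up to a constant factor. It is an analogue for slices of a property of moduli of convexity due to Figiel \cite{Figiel}.

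\begin{lem}\label{l:profile}
If $R=\diam X>0$, there is a profile $D$ of size $R$ with $D_X\le D\le19D_X$.
\end{lem}

\begin{proof}
Let $a\ne b$ lie in $S(\nu,h)$, set $\ell=\|a-b\|$ and $u=(a-b)/\ell$, and let $m\ge1$ be an integer. We choose vectors $v_0,\dots,v_m$ and let $p_j$ maximize $\scal{v_j}{\cdot}$ on $X$.

If $\ell\ge8h$, take the $v_j$ equally spaced from $\nu-(4h/\ell)u$ to $\nu+(4h/\ell)u$. Comparing $p_m$ with $a$ and $p_0$ with $b$ gives $\scal{u}{p_m-a}\ge-\ell/4$ and $\scal{u}{b-p_0}\ge-\ell/4$. If $\ell<8h$, take the $v_j$ equally spaced on a unit half circle from $-u$ to $u$. In both cases,
\[
\|v_j\|\ge\tfrac12,\qquad\|v_j-v_{j+1}\|\le\frac{26h}{\ell m},\qquad\|p_m-p_0\|\ge\frac\ell2.
\]
Pick $j$ with $\|p_j-p_{j+1}\|\ge\ell/(2m)$. We have $\scal{v_j}{p_j-p_{j+1}}\le\scal{v_j-v_{j+1}}{p_j-p_{j+1}}$. Hence the initial part of $[p_j,p_{j+1}]$ of length $\ell/(2m)$ lies in $S(v_j/\|v_j\|,26h/m^2)$, and $D_X(h)\le2mD_X(26h/m^2)$.

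For $h'\le h$, the choice $m=\lceil\sqrt{26h/h'}\rceil$ yields $D_X(h)\le13\sqrt{h/h'}D_X(h')$. It remains to define $D(h)^2=\min\{R^2,\inf_{h'>0}169D_X(h')^2(1+h/h')\}$.
\end{proof}

We say that a continuous convex function $\psi\colon\H\to\R$ is \emph{adapted to} $(X,D)$ if $X=\{\psi\le0\}$ and if, for all $z,y\in X$, $g\in\partial\psi(z)$, $g'\in\partial\psi(y)$, and $h>0$,
\begin{equation}\label{e:adapted}
\|g\|\le1\qquad\text{and}\qquad\scal{g-g'}{z-y}<h\ \Rightarrow\ \|z-y\|\le2D(h).
\end{equation}

\begin{lem}\label{l:psi}
Let $D\ge D_X$ be a profile of size $R$, and let $s(x)=\sup_{\|\nu\|=1}(\scal{\nu}{x}-\sigma_X(\nu))$ be the signed distance to $X$. Then $\psi=s+s^2/(2R)$ is adapted to $(X,D)$.
\end{lem}

\begin{proof}
The function $s$ is convex and $1$-Lipschitzian, and $X=\{s\le0\}$. Hence $\ball(x;-s(x))\subset X$ for $x\in X$, and $s\ge-R/2$ because $\diam X\le R$. It follows that $\psi$ is convex, that $X=\{\psi\le0\}$, and that $\partial\psi=(1+s/R)\partial s$, where $1+s/R\in[1/2,1]$ on $X$. This gives the bound on the subgradients.

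Write $g=(1+s(z)/R)v$ and $g'=(1+s(y)/R)v'$, with $v\in\partial s(z)$ and $v'\in\partial s(y)$, and set $m=(z+y)/2$. The numbers $\scal{v}{z-y}-s(z)+s(y)$ and $\scal{v'}{y-z}-s(y)+s(z)$ are nonnegative. Therefore
\[
\scal{g-g'}{z-y}-\frac{(s(z)-s(y))^2}{R}\ge\frac12\scal{v-v'}{z-y}\ge s(z)+s(y)-2s(m)\ge0.
\]
Suppose that $\scal{g-g'}{z-y}<h$. Then $|s(z)-s(y)|\le\min\{\sqrt{Rh},R\}\le D(h)$, and some unit vector $\nu$ satisfies
\[
s(z)+s(y)-2\big(\scal{\nu}{m}-\sigma_X(\nu)\big)<h.
\]
The points $z'=z-s(z)\nu$ and $y'=y-s(y)\nu$ belong to $X$. The left-hand side above is the sum of the nonnegative numbers $\sigma_X(\nu)-\scal{\nu}{z'}$ and $\sigma_X(\nu)-\scal{\nu}{y'}$. Thus $z',y'\in S(\nu,h)$, and $\|z-y\|\le\|z'-y'\|+|s(z)-s(y)|\le2D(h)$.
\end{proof}

Given an adapted function $\psi$, a number $\eps>0$, step-sizes $\gamma_n>0$, and $z_0\in X$, our algorithm is
\begin{equation}\label{e:alg}
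(\forall n\in\N)\quad\left\lfloor\begin{array}{l}
g_n\in\partial\psi(z_n)\\
x_n=J_{\gamma_nA}\big(z_n-\gamma_n(Bz_n+\eps g_n)\big)\\
z_{n+1}=P_X\big(x_n+\gamma_n(B_2+B_3)z_n-\gamma_n(B_2+B_3)x_n\big).
\end{array}\right.
\end{equation}
Without the term $\eps g_n$, this is the recurrence of \cite{BR}. An iteration evaluates $B_1$ once and $B_2$ and $B_3$ twice, so it uses two queries. We set $r_n=\|z_n-x_n\|$ and note that
\begin{equation}\label{e:u}
u_n=(z_n-x_n)/\gamma_n-Bz_n+Bx_n-\eps g_n\in(A+B)x_n.
\end{equation}
The next estimate adapts \cite[Proposition~2.1]{BD}. Its main point is that the perturbed inclusion still has a solution in $X$.

\begin{lem}\label{l:step}
There exist $y\in X$ and $g\in\partial\psi(y)$ with $-\eps g\in(A+B)y$. Moreover, $d_n=\|z_n-y\|$ and $\Delta_n=\scal{g_n-g}{z_n-y}\ge0$ satisfy
\begin{equation}\label{e:step}
d_{n+1}^2\le d_n^2-\Big(1-\frac{\gamma_n}{2\beta}\Big)r_n^2+\gamma_n^2\|(B_2+B_3)z_n-(B_2+B_3)x_n\|^2+4\gamma_n\eps r_n-2\gamma_n\eps\Delta_n.
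\end{equation}
\end{lem}

\begin{proof}
Let $z^*$ solve Problem~\ref{p:1}. The operator $A+B+\eps\partial\psi$ is maximally monotone by \cite[Corollary~25.5(i)]{BC}. Hence, for $\mu>0$, there are $y_\mu$ and $g_\mu\in\partial\psi(y_\mu)$ with $\mu(z^*-y_\mu)-\eps g_\mu\in(A+B)y_\mu$. The monotonicity of $A+B$ gives
\[
\psi(y_\mu)-\psi(z^*)\le\scal{g_\mu}{y_\mu-z^*}\le0,
\]
so $y_\mu\in X$. Let $y\in X$ be a weak sequential cluster point as $\mu\downarrow0$. By the weak-strong sequential closedness of the graph, $y$ is a zero of $A+B+\eps\partial\psi$.

Let $w_n$ be the argument of $P_X$ in \eqref{e:alg}. Then $(z_n-w_n)/\gamma_n-B_1z_n-\eps g_n\in(A+B_2+B_3)x_n$. Monotonicity, cocoercivity, and $\|g_n-g\|\le2$ yield
\[
\frac{\scal{z_n-w_n}{x_n-y}}{\gamma_n}\ge\scal{B_1z_n-B_1y}{x_n-y}+\eps\scal{g_n-g}{x_n-y}\ge-\frac{r_n^2}{4\beta}+\eps\Delta_n-2\eps r_n.
\]
We conclude with $d_{n+1}^2\le\|w_n-y\|^2=d_n^2-r_n^2+\|w_n-x_n\|^2-2\scal{z_n-w_n}{x_n-y}$.
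\end{proof}

The lower bound is built from the following operators. They are bounded as well as cocoercive, which allows us to superpose them and match any modulus.

\begin{lem}\label{l:chain}
Let $e_1,\dots,e_n$ be orthonormal and let $t>0$. For $z\in\H$, set $\zeta_i=\scal{z}{e_i}$, $\mu=\max\{0,-\zeta_1,\dots,-\zeta_n\}$, and
\[
m_0=t,\qquad m_i=\min\{m_{i-1},\zeta_i+\mu\},\qquad T_tz=\sum_{i=1}^n(m_i-m_{i-1})e_i.
\]
\begin{enumerate}
\item\label{c:1} $T_t$ is $\frac12$-cocoercive and $\|T_tz-T_tz'\|\le2\min\{\|z-z'\|,t\}$.
\item\label{c:2} If $\zeta_i=0$ for all $i\ge k$, then $T_tz$ is determined by $z$ and $e_1,\dots,e_k$.
\item\label{c:3} If $\zeta_1\ge\dots\ge\zeta_n\ge0$, then $m_i=\min\{\zeta_i,t\}$ for $i\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
\ref{c:1}: Set $p_i=m_{i-1}-m_i\ge0$. Since $m_n\ge0$, we have $\sum_ip_i\le t$, with equality if $\mu>0$. Furthermore, $\zeta_i-m_i\ge-\mu$, with equality if $p_i>0$. Denoting by primes the quantities attached to $z'$, we obtain
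\[
\sum_ip_i(\zeta_i-m_i)=-\mu t\le\sum_ip_i'(\zeta_i-m_i).
\]
Add the symmetric inequality and put $w_i=m_i-m_i'$, so that $w_0=0$. This gives
\[
\scal{T_tz-T_tz'}{z-z'}\ge\sum_i(w_i-w_{i-1})w_i=\tfrac12w_n^2+\tfrac12\|T_tz-T_tz'\|^2.
\]
Thus $T_t$ is $\frac12$-cocoercive, hence $2$-Lipschitzian, and $\|T_tz\|\le\sum_ip_i\le t$.

\ref{c:2}: Here $\mu$ depends only on $\zeta_1,\dots,\zeta_{k-1}$, and $m_i=m_k$ for $i\ge k$.

\ref{c:3}: Here $\mu=0$.
\end{proof}

We now show that a set is hard whenever it lies inside a paraboloid and almost touches it along a product of spheres of large dimension.

\begin{prop}\label{p:par}
Let $0<\tau\le h_0<\dots<h_K$ and $0<\lambda_0\le\dots\le\lambda_K$ satisfy $\sum_k\lambda_kh_k\le1/2$. Set $\rho_k=\sqrt{2h_k/\lambda_k}$ and $\delta=\tau/400$. Let $E_0,\dots,E_K$ be mutually orthogonal closed subspaces, each of dimension at least $2+32\sum_k\rho_k^2/\tau^2$, with projections $P_k$. Let $\nu$ be a unit vector orthogonal to all of them, let $c\in\R$, and set
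\[
\eta(z)=\scal{\nu}{z}+c,\qquad Q(z)=\frac12\sum_k\lambda_k\|P_kz\|^2.
\]
Suppose that the following hold:
\begin{enumerate}[label=(\alph*)]
\item\label{h:a} $Q\le\eta$ on $X$.
\item\label{h:b} Whenever $\xi_k\in E_k$ and $\|\xi_k\|=\rho_k$ for all $k$, some $z\in X$ satisfies $P_kz=\xi_k$ for all $k$ and $\eta(z)\le Q(z)+\delta$.
\end{enumerate}
Then every method which makes at most
\begin{equation}\label{e:Nstar}
N^*=\frac14\int_\tau^{+\infty}\max_k\frac{\min\{\theta(t),h_k\}}{\lambda_k}\,\frac{dt}{t^3}
\end{equation}
queries fails to return a $(\tau/500,\Omega(\tau)/500)$-solution for some instance of Problem~\ref{p:1} with this set $X$ and with $A=0$.
\end{prop}

\begin{proof}
Set $\eps=\Omega(\tau)$ and $W(t)=\min\{\Omega(t),\eps t/\tau\}$. The function $W$ is increasing and unbounded. It is linear on $[0,\tau]$ and equals $\Omega$ on $[\tau,+\infty[$.

\emph{Step 1: the coordinates of the solution.} Define $t_k\in[\tau,h_k]$ by $\theta(t_k)=h_k$. For $0<t<t_K$, set $k(t)=\min\{k\mid t<t_k\}$ and $\lambda(t)=\lambda_{k(t)}$. Then $\lambda$ is nondecreasing and $t\lambda(t)\le1/2$. Start from $b_0=\tau/4$ and, as long as $b_j<t_K$, define $b_{j+1}$ by
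\begin{equation}\label{e:rec}
W(b_{j+1})=W(b_j)+\eps\lambda(b_j)b_j.
\end{equation}
Let $n$ be the first index with $b_n\ge t_K$, let $l$ be the first index with $b_l\ge\tau/2$, and put $N=n-l$. Since $\lambda_0\tau\le1/2$, we have $b_l\le3\tau/4$. Multiplying \eqref{e:rec} by $b_j$ and summing gives
\begin{equation}\label{e:norms}
\lambda_0\sum_{j<l}b_j^2\ge\frac{\tau}{4\eps}\big(W(b_l)-W(b_0)\big)\ge\frac\tau{16},
\qquad
\sum_{j<n,\ k(b_j)=k}b_j^2\le\frac{t_k(\Omega(t_k)+\eps/2)}{\eps\lambda_k}\le\rho_k^2.
\end{equation}
In particular, $n\le16\sum_k\rho_k^2/\tau^2$.

Let us check that $N\ge N^*$. By \eqref{e:rec}, the integral of $W'(t)/(\eps\lambda(t)t)$ over $[b_j,\min\{b_{j+1},t_K\}]$ is at most $1$. For $l\le j<n$ these intervals cover $[3\tau/4,t_K]$. As $\ln(4/3)\ge1/4$, we get
\[
4N\ge\Xi:=\frac1{\lambda_0\tau}+\int_\tau^{t_K}\frac{\Omega'(t)}{\eps\lambda(t)t}\,dt.
\]
The maximum in \eqref{e:Nstar} is at most $\tau/\lambda_0+\int_\tau^{\min\{t,t_K\}}\theta'(s)/\lambda(s)\,ds$. Fubini's theorem therefore yields
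\[
8N^*\le\frac1{\lambda_0\tau}+\int_\tau^{t_K}\frac{\theta'(s)}{\lambda(s)s^2}\,ds=\Xi+\int_\tau^{t_K}\frac{\Omega(s)}{\eps\lambda(s)s^2}\,ds\le2\Xi.
\]
The last inequality uses $\Omega(s)=\eps+\int_\tau^s\Omega'$ and $\int_t^{t_K}ds/(\lambda(s)s^2)\le1/(\lambda(t)t)$. Hence $N\ge N^*$.

\emph{Step 2: a family of instances.} Reverse the order by setting $a_i=b_{n-i}$ for $0\le i\le n$, and put $k_i=k(a_i)$ for $i\ge1$. By \eqref{e:norms}, we can fix $v_k\in E_k$ with $\|v_k\|^2=\rho_k^2-\sum_{k_i=k}a_i^2$. Set $v=\sum_k\lambda_kv_k$.

The instances are indexed by orthonormal vectors $e_i\in E_{k_i}$, $1\le i\le n$, which are orthogonal to all the $v_k$. Given such vectors, set
\[
\xi_k=v_k+\sum_{k_i=k}a_ie_i,\qquad u^*=\sum_k\lambda_k\xi_k=v+\sum_{i=1}^n\lambda(a_i)a_ie_i,
\]
and let $z^*\in X$ be the point provided by \ref{h:b}. Note that $\|u^*\|^2=2\sum_k\lambda_kh_k\le1$. For $u$ in the unit ball of $E_0\oplus\dots\oplus E_K$, put $\ell_u(z)=\scal{u}{z}-\sum_k\|P_ku\|^2/(2\lambda_k)$, and let $f=\sup_u\ell_u$. Then $f\le Q$ and $\ell_{u^*}(z^*)=Q(z^*)$. Define
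\[
\Phi_0=\max\{\eta,\ f-4\delta\},\qquad\Phi=\max\{\Phi_0,\ \ell_{u^*}+4\delta\}.
\]
The functions $\eta$, $\ell_u$, $f$, $\Phi_0$, and $\Phi$ are convex and $1$-Lipschitzian, and $\Phi_0$ does not depend on the $e_i$. We need three facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} $\Phi=\ell_{u^*}+4\delta$ on $\ball(z^*;\delta)$, because $\Phi_0(z^*)\le\ell_{u^*}(z^*)+\delta$.
\item\label{F2} If $z\in X$, then $\Phi_0=\eta$ on $\ball(z;2\delta)$, because $f(z)\le Q(z)\le\eta(z)$.
\item\label{F3} If $z$ is orthogonal to $e_{N+1},\dots,e_n$, then $\Phi=\Phi_0$ on $\ball(z;2\delta)$. Indeed, the choice $u=u^*-\lambda_0\sum_{i>N}a_ie_i$ and \eqref{e:norms} give
\[
f(z)\ge\ell_u(z)=\ell_{u^*}(z)+\frac{\lambda_0}2\sum_{i>N}a_i^2\ge\ell_{u^*}(z)+12\delta.
\]
\end{enumerate}

Set $\Omega_1(t)=t/\beta$, $\Omega_2(t)=Lt$, $\Omega_3=\omega$, and $W_j(t)=\min\{\Omega_j(t),t\Omega_j(\tau)/\tau\}$, so that $W=W_1+W_2+W_3$. Piecewise linear interpolation of the concave function $W_j$ provides coefficients $c_{j,i}\ge0$ such that
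\[
\sum_{i=0}^nc_{j,i}\min\{t,a_i\}\le W_j(t)\quad\text{for all }t\ge0,
\]
with equality at $a_0,\dots,a_n$. With $G$ as in \eqref{e:G}, define
\begin{equation}\label{e:hard}
B_j=\frac1{402}\Big(\sum_{i=0}^nc_{j,i}T_{a_i}+\Omega_j(\tau)(G-v)\Big),\qquad j=1,2,3.
\end{equation}
These operators are monotone. For $s=\|z-z'\|$, Lemma~\ref{l:chain}(\ref{c:1}) gives
\[
402\|B_jz-B_jz'\|\le2W_j(s)+\Omega_j(\tau)\min\{2,400s/\tau\}\le402\,\Omega_j(s).
\]
Hence $B_2$ is $L$-Lipschitzian, and $B_3$ has modulus $\omega$ on $\H$ and is maximally monotone. The operator $402B_1=\beta^{-1}T_{a_0}+\beta^{-1}\tau(G-v)$ is the sum of a $(\beta/2)$-cocoercive and a $(\beta/400)$-cocoercive operator, so $B_1$ is $\beta$-cocoercive.

Finally, $\scal{z^*}{e_i}=a_i$, and $Gz^*=u^*$ by \ref{F1}. Lemma~\ref{l:chain}(\ref{c:3}) and \eqref{e:rec} then yield
\[
402Bz^*=\sum_{i=1}^n\big(W(a_i)-W(a_{i-1})\big)e_i+\eps(u^*-v)=0.
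\]
Thus \eqref{e:hard} and $A=0$ define an instance of Problem~\ref{p:1}.

\emph{Step 3: the resisting oracle.} We may assume that the method makes exactly $N$ queries $z_1,\dots,z_N$. When $z_i$ is submitted, choose a unit vector $e_i\in E_{k_i}$ orthogonal to $v_{k_i}$, to $e_1,\dots,e_{i-1}$, and to $z_1,\dots,z_i$. All later vectors will also be orthogonal to $z_i$. By Lemma~\ref{l:chain}(\ref{c:2}) and \ref{F3}, the values of \eqref{e:hard} at $z_i$ are therefore already determined, and we return them.

When the method outputs $\hat z\in X$, choose $e_{N+1},\dots,e_n$ in the same way, orthogonal to all the queries and to $\hat z$. All these choices are possible because $\dim E_k\ge2n+2$. The resulting instance agrees with every answer given. By \ref{F2} and \ref{F3}, $\Phi=\eta$ on $\ball(\hat z;2\delta)$. Hence every $x\in\ball(\hat z;\delta)$ satisfies $Gx=\nu$ and $\|Bx\|\ge\scal{\nu}{Bx}=\eps/402$.
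\end{proof}

We can now prove the main theorem.

\begin{teo}\label{t:main}
Let $D$ be a profile of size $R$, let $0<\tau\le R/4$, set $\eps=\Omega(\tau)$, and define $\I(\tau)$ by \eqref{e:I}.
\begin{enumerate}[label=(\roman*)]
\item\label{t:up} In Problem~\ref{p:1}, let $\psi$ be adapted to $(X,D)$; by Lemma~\ref{l:psi}, such a function exists whenever $D_X\le D$. Set $t_k=2^k\tau$, $D_k=D(\theta(t_k))$, and $K=\lfloor\log_2(R/\tau)\rfloor$. For $k=K,K-1,\dots,0$, perform $\lceil30D_{k+1}^2/t_k^2\rceil$ iterations of \eqref{e:alg} with step-size $t_k/(8\Omega(t_k))$. Then the total number of iterations is at most $331\,\I(\tau)$. Some iteration $n$ of the last stage has $r_n<\tau$, and the corresponding $z_n$ is a $(\tau,10\eps)$-solution.
\item\label{t:low} Let $\H$ be infinite-dimensional. There is a bounded closed convex set $X$ with $D_X\le32D$ such that every method making at most $\I(\tau)/16$ queries fails to return a $(\tau/500,\eps/500)$-solution for some instance of Problem~\ref{p:1} with this set and with $A=0$.
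\end{enumerate}
\end{teo}

\begin{proof}
\ref{t:up}: Consider an iteration of stage $k$ and write $t=t_k$. We have $\gamma_n\le\beta/8$, $\gamma_n\eps\le t/8$, and $\gamma_n\Omega(r_n)\le\max\{r_n,t\}/8$. Thus \eqref{e:step} gives
\[
d_{n+1}^2\le d_n^2+\Big[-\frac{15}{16}r_n^2+\frac{\max\{r_n,t\}^2}{64}+\frac{tr_n}2\Big]-\frac{t^2\Delta_n}{4\theta(t)}.
\]
The bracket is at most $-27t^2/64$ if $r_n\ge t$, and at most $t^2/15+t^2/64\le t^2/12$ otherwise. By \eqref{e:adapted}, $d_n>2D_k$ implies $\Delta_n\ge\theta(t)$. Consequently,
\begin{equation}\label{e:dich}
d_{n+1}^2\le\begin{cases}d_n^2-t_k^2/6,&\text{if }r_n\ge t_k\text{ or }d_n>2D_k;\\ d_n^2+t_k^2/12,&\text{otherwise.}\end{cases}
\end{equation}
By \eqref{e:sqrt}, $t_k\le D_k\le D_{k+1}$ for $k\le K$, and $D_{K+1}=R$.

We claim that $d_n^2<5D_{k+1}^2$ at the start of stage $k$. For $k=K$ this follows from \eqref{e:adapted}, which gives $d_0\le2R$. Suppose that it holds for some $k$. The first case of \eqref{e:dich} cannot occur throughout stage $k$, since the total decrease would be at least $5D_{k+1}^2$. Hence some iteration of that stage has $r_n<t_k$ and $d_n\le2D_k$. From then on, \eqref{e:dich} keeps the squared distance at most $4D_k^2+t_k^2/12<5D_k^2$ until the end of the stage. This proves the claim.

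In particular, stage $0$ contains an iteration with $r_n<\tau$. For it, \eqref{e:u} gives $\|u_n\|\le8\eps+\Omega(\tau)+\eps=10\eps$. Finally, the length of stage $k$ is at most
\[
31\frac{D_{k+1}^2}{t_k^2}\le31\cdot\frac{32}3\int_{t_{k+1}}^{t_{k+2}}D(\theta(t))^2\frac{dt}{t^3},
\]
and we sum over $k$.

\ref{t:low}: Set $\phi(h)=D(h)^2+Rh$, which is concave and increasing. Define $h_k$ by $\phi(h_k)=2^k\phi(\tau)$, let $K$ now be the last index with $h_K\le R/4$, and put $\lambda_k=h_k/\phi(h_k)$. By concavity, $\lambda_k\le\lambda_{k+1}\le1/R$ and $h_{k+1}\ge2h_k$. Hence $\sum_{k\le K}h_k\le R/2$ and $\sum_{k\le K}\lambda_kh_k\le1/2$. The radii of Proposition~\ref{p:par} satisfy $\rho_k^2=2\phi(h_k)$, so
\begin{equation}\label{e:rho}
\rho_0^2+\dots+\rho_k^2\le4\phi(h_k)\le5R^2\qquad(k\le K).
\end{equation}
On $[h_k,h_{k+1}]$ we have $D^2\le2\phi(h_k)$. On $[h_K,+\infty[$ we have $D^2\le R^2\le2\phi(R/4)\le4\phi(h_K)$. Since $\phi(h_k)=h_k/\lambda_k$, the number \eqref{e:Nstar} satisfies $N^*\ge\I(\tau)/16$.

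It remains to construct $X$. Take mutually orthogonal infinite-dimensional closed subspaces $E_0,\dots,E_K$ and a unit vector $\nu$ orthogonal to them. Let $Q$ be as in Proposition~\ref{p:par}, and set
\[
\eta=\scal{\nu}{\cdot}+\sum_kh_k,\qquad C=\sum_k\big(E_k\cap\ball(0;\rho_k)\big),\qquad V(s)=\min\{h\ge0\mid\phi(h)\ge s\}.
\]
The function $V$ is convex, nondecreasing, and $(1/R)$-Lipschitzian, with $V(0)=0$ and $V(s)\ge(s-R^2)/R$. Define
\[
F=Q+V\circ d_C^2-\eta,\qquad X=\{F\le0\}.
\]
The set $X$ is closed and convex. It satisfies \ref{h:a}, and it satisfies \ref{h:b} with $z=\sum_k\xi_k$. We only have to prove that $D_X\le32D$.

If $z\in X$, then $(d_C(z)^2-R^2)/R\le\eta(z)\le d_C(z)+R/2$, so $d_C(z)\le2R$. By \eqref{e:rho}, $X\subset\ball(0;5R)$, which settles the case $h\ge R$.

Let $h\le R$, let $z,z'$ lie in a slice $S(\nu',h)$, and set $m=(z+z')/2$. The point $m+h\nu'$ is not interior to $X$, so $F(m+h\nu')\ge0$. On $\ball(0;6R)$ the function $F$ is Lipschitzian with constant $6+12+1=19$. Thus $F(m)\ge-19h$.

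Set $w=(z-z')/2$ and $\bar w=(P_Cz-P_Cz')/2$. Applying the parallelogram law to $z-P_Cz$ and $z'-P_Cz'$, we get
\[
d_C(m)^2+\|w-\bar w\|^2\le\tfrac12\big(d_C(z)^2+d_C(z')^2\big).
\]
Since $V$ is nondecreasing, convex, and superadditive, it follows that
\[
Q(w)+V(\|w-\bar w\|^2)\le\tfrac12\big(F(z)+F(z')\big)-F(m)\le19h.
\]
Therefore $\|w-\bar w\|^2\le\phi(19h)\le19\phi(h)$. The projection $P_C$ acts block by block, so $\|P_k\bar w\|\le\min\{\rho_k,\|P_kw\|\}$. Moreover, $\lambda_k\ge h/\phi(h)$ when $h_k>h$. Using \eqref{e:rho}, we obtain
\[
\|\bar w\|^2\le\sum_{h_k\le h}\rho_k^2+\sum_{h_k>h}\|P_kw\|^2\le4\phi(h)+\frac{2\phi(h)}hQ(w)\le42\phi(h).
\]
As $\phi(h)\le2D(h)^2$ by \eqref{e:sqrt}, we conclude that $\|z-z'\|\le2\sqrt2(\sqrt{19}+\sqrt{42})D(h)\le32D(h)$.
\end{proof}

The schedule in Theorem~\ref{t:main}\ref{t:up} uses $\omega$ and $D$. The following line search uses neither and, like that of \cite{BR}, tests only $B_3$.

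\begin{prop}\label{p:ls}
In Problem~\ref{p:1}, let $\psi$ be adapted to $(X,D)$, let $\delta,\eps>0$, and set $\gamma_{-1}=\frac18\min\{\delta/\eps,(\beta^{-1}+L)^{-1}\}$. In \eqref{e:alg}, let $\gamma_n$ be the first of $\gamma_{n-1},\gamma_{n-1}/2,\gamma_{n-1}/4,\dots$ for which
\begin{equation}\label{e:ls}
\|B_3z_n-B_3x_n\|\le\max\{r_n/(8\gamma_n),\eps\},
\end{equation}
and stop as soon as $r_n\le8\gamma_n\eps$. Set $\tau=\min\{\delta,\Omega^{-1}(\eps)\}$. Then the algorithm stops at a $(\delta,11\eps)$-solution $z_n$ with
\begin{equation}\label{e:lsb}
n\le\frac{176}\tau\int_\tau^{+\infty}\frac{D(h)^2}{h^2}\,dh,
\end{equation}
and at most $\log_2(2\delta/\tau)$ trial steps are rejected in the whole run.
\end{prop}

\begin{proof}
Since $\omega(r)\le\eps\max\{r/\tau,1\}$, every step-size at most $\tau/(8\eps)$ passes the test. As $\gamma_{-1}\ge\tau/(8\eps)$, we have $\gamma_n\ge\tau/(16\eps)$, which bounds the number of rejections. At termination $r_n\le\delta$, and \eqref{e:u} and \eqref{e:ls} give $\|u_n\|\le11\eps$.

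Before termination, $r_n>8\gamma_n\eps\ge\tau/2$ and $\gamma_n\|(B_2+B_3)z_n-(B_2+B_3)x_n\|\le r_n/4$. Thus \eqref{e:step} yields
\[
d_n^2-d_{n+1}^2\ge\tfrac38r_n^2+2\gamma_n\eps\Delta_n\ge\tau(\tau+\Delta_n)/11.
\]
Fix $k\ge1$ and consider the nonterminal iterations with $2^{k-1}\tau\le\tau+\Delta_n<2^k\tau$. At the first of them, $d_n\le2D(2^k\tau)$ by \eqref{e:adapted}. Their number is therefore at most
\[
\frac{88D(2^k\tau)^2}{2^k\tau^2}\le\frac{176}\tau\int_{2^k\tau}^{2^{k+1}\tau}\frac{D(h)^2}{h^2}\,dh.
\]
Summing over $k$ proves \eqref{e:lsb}.
\end{proof}

\begin{remark}\label{r:main}
\begin{enumerate}
\item\label{r:scale} The factor $32$ in Theorem~\ref{t:main}\ref{t:low} can be removed by applying that statement to the profile $D(1024\,\cdot)/1024$, which lies between $D/1024$ and $D/32$. Only absolute constants change, including the one in the range of $\tau$.
\item If $\omega$ is linear, the right-hand side of \eqref{e:lsb} equals $352\,\I(\tau)$. For any modulus and $\tau\le R$, it is at most $352(1+\ln(R/\tau))\I(\tau)$, because $D(h)^2/h$ is nonincreasing and $\I(\tau)\ge D(\tau)^2/(2\tau^2)$.
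\item\label{r:BR} For $D\equiv R$ we have $\I(\tau)=R^2/(2\tau^2)$. The original algorithm of \cite{BR}, started in $X$, matches this order in its number of iterations, line search trials aside. Indeed, the proof of \cite[Theorem~3.4]{BR} shows that $\sum_nr_n^2=O(R^2)$, so some $n<N$ has $r_n=O(R/\sqrt N)$. If the first trial was accepted, then $1/\gamma_n=O(\beta^{-1}+L)$. Otherwise, the displacement $\tilde r$ of the last rejected trial satisfies $1/\gamma_n=O(\omega(\tilde r)/\tilde r)$. Moreover $\tilde r\ge r_n$, since $\gamma\mapsto\|z-J_{\gamma A}(z-\gamma Bz)\|$ is nondecreasing. In both cases $r_n/\gamma_n=O(\Omega(r_n))$, so the residual at $x_n$ is $O(\Omega(R/\sqrt N))$. The constants depend only on the three tuning parameters of that algorithm.
\end{enumerate}
\end{remark}

\section{Application to Saddle Problems with Nonlinear Constraints}\label{s:4}

Subgradients of the signed distance require no operator evaluation, but they may be hard to compute. When $X$ is given by inequalities, the constraint functions can be used instead.

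\begin{pro}\label{p:2}
Let $\H=\H_1\times\H_2$, let $f_1$ and $f_2$ be proper lower semicontinuous convex functions on $\H_1$ and $\H_2$, and let $M\colon\H_1\to\H_2$ be linear and bounded. Let $f_0\colon\H_1\to\R$ be convex with a $\beta^{-1}$-Lipschitzian gradient, and let $\Lambda\colon\H\to\R$ be convex-concave with a gradient of modulus $\omega$. Let $c_1,\dots,c_p\colon\H\to\R$ be differentiable and satisfy, for some $\mu>0$ and $q\in[2,+\infty[$,
\begin{equation}\label{e:uc}
(\forall z,z'\in\H)\quad c_i(z')\ge c_i(z)+\scal{\nabla c_i(z)}{z'-z}+\mu\|z'-z\|^q.
\end{equation}
Suppose that $\|\nabla c_i\|\le\kappa$ on $X=\{\max_ic_i\le0\}$, where $\kappa>0$. Find in $X$ a saddle point of
\[
(x,v)\mapsto f_1(x)+f_0(x)+\scal{Mx}{v}+\Lambda(x,v)-f_2(v),
\]
given that $X$ contains one.
\end{pro}

This is Problem~\ref{p:1} with $L=\|M\|$ and
\[
A=\partial f_1\times\partial f_2,\quad B_1(x,v)=(\nabla f_0(x),0),\quad B_2(x,v)=(M^*v,-Mx),\quad B_3=(\nabla_x\Lambda,-\nabla_v\Lambda).
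\]

\begin{prop}
In Problem~\ref{p:2}, set $R=(\kappa/\mu)^{1/(q-1)}$. Run the algorithm of Proposition~\ref{p:ls} with $g_n=\nabla c_i(z_n)/\kappa$, where $i$ maximizes $c_i(z_n)$, and suppose that $\tau\le R$. It returns a $(\delta,11\eps)$-solution, which satisfies every constraint exactly, at an index $n$ such that
\[
n\le\frac{176q}{q-2}\Big(\frac R\tau\Big)^{2-2/q}\quad\text{if }q>2,\qquad n\le\frac{176R}\tau\Big(1+\ln\frac R\tau\Big)\quad\text{if }q=2.
\]
\end{prop}

\begin{proof}
Set $\psi=\max_ic_i/\kappa$. Its subgradients are the convex combinations of the vectors $\nabla c_i/\kappa$ over the maximizing indices, so they have norm at most $1$ on $X$. For $z,y\in X$, $g\in\partial\psi(z)$, and $g'\in\partial\psi(y)$, \eqref{e:uc} gives
\[
2R^{1-q}\|z-y\|^q\le\scal{g-g'}{z-y}\le2\|z-y\|.
\]
Hence $\diam X\le R$ and $\psi$ is adapted to $(X,D_{q,R})$. It remains to estimate the integral in \eqref{e:lsb}.
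\end{proof}

\section{Examples}\label{s:5}

Let $D=D_{q,R}$ and $\tau\le R/4$. If $q>2$, the inequalities $\tau\le\theta(t)\le t^2/\tau$ give, for every modulus,
\[
\frac12\Big(\frac R\tau\Big)^{2-2/q}\le\I(\tau)\le\frac1{2-4/q}\Big(\frac R\tau\Big)^{2-2/q}.
\]
If $q=2$ and $\omega$ is linear, then $\I(\tau)=\frac R{2\tau}(1+\ln\frac R\tau)$. If $q=2$ and $\omega(t)=t^\alpha$ with $0<\alpha<1$, then
\[
\frac R{2\tau}\le\I(\tau)\le\frac12+\frac R{\Omega(\tau)}\int_\tau^R\frac{\Omega(t)}{t^2}\,dt=O(1/\tau).
\]
For these moduli, a constant factor in the tolerances amounts to a constant factor in $\tau$. Theorem~\ref{t:main} and Remark~\ref{r:main}(\ref{r:scale}) therefore give Table~\ref{tab}.

\begin{table}[ht]
\caption{Order of the smallest $\eps$ for which $N$ queries guarantee an $(\Omega^{-1}(\eps),\eps)$-solution for all sets with $D_X\le D_{q,R}$, when $\dim\H=+\infty$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
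\begin{tabular}{|c|c|c|c|}\hline
 & $q=2$ & $2<q<+\infty$ & $q=+\infty$\\\hline
$\omega$ linear & $(\ln N)/N$ & $N^{-q/(2q-2)}$ & $N^{-1/2}$\\\hline
$\omega(t)=t^\alpha$, $0<\alpha<1$ & $N^{-\alpha}$ & $N^{-\alpha q/(2q-2)}$ & $N^{-\alpha/2}$\\\hline
\end{tabular}
\end{table}

The set in Theorem~\ref{t:main}\ref{t:low} was built for the purpose. We finish by showing that familiar fixed sets already exhibit the two extreme columns.

\begin{prop}\label{p:ex}
In each of the following cases, no method making at most $N$ queries returns a $(\tau/500,\Omega(\tau)/500)$-solution for all instances of Problem~\ref{p:1} with the given set and with $A=0$.
\begin{enumerate}
\item\label{x:box} $X=\{x\in L^2(0,1)\mid|x|\le1\text{ a.e.}\}$, $\tau\le1/4$, and $N=1/(16\pi\tau^2)$.
\item\label{x:ball} $\H$ is infinite-dimensional, $X$ is any bounded closed convex set containing a ball of radius $r$, $\tau\le r/3$, and
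\[
N=\frac r6\int_\tau^{+\infty}\min\Big\{\theta(t),\frac r3\Big\}\frac{dt}{t^3}.
\]
If $\omega$ is linear, this number equals $\frac r{12\tau}(1+\ln\frac r{3\tau})$.
\end{enumerate}
\end{prop}

\begin{proof}
We apply Proposition~\ref{p:par} with $K=0$.

\ref{x:box}: Let $E_0$ be the closed span of a sequence of functions which vanish on $[1/2,1]$ and are independent standard Gaussian variables for the uniform probability on $[0,1/2]$. For $u\in E_0$ we have $\sigma_X(u)=\|u\|_{L^1}=\|u\|/\sqrt\pi$. Hence $P_0X$ is the ball of $E_0$ of radius $1/\sqrt\pi$. Take $h_0=\tau$, $\lambda_0=2\pi\tau$, $\nu=\sqrt2\,1_{[1/2,1]}$, and $c=\tau+1/\sqrt2$. Then $Q\le\tau\le\eta$ on $X$, and \ref{h:b} holds with a function equal to $-1$ on $[1/2,1]$. Formula \eqref{e:Nstar} gives $N^*=1/(16\pi\tau^2)$.

\ref{x:ball}: After a translation, $\ball(0;r)\subset X$. We use Milman's form of Dvoretzky's theorem \cite{Milman}: a Lipschitzian function on the unit sphere of $\H$ has arbitrarily small oscillation on the unit sphere of some subspace of any prescribed finite dimension. Applied to $\sigma_X$, it provides a subspace $E=E_0\oplus\R\nu$ of dimension as large as we wish and a number $r'\in[r,\diam X]$ such that, with $r''=r'+\delta/3$ and $\delta=\tau/400$,
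\[
E\cap\ball(0;r')\subset P_EX\subset\ball(0;r'').
\]
Take $\rho_0=r''/\sqrt2$, $\lambda_0=1/\rho_0$, $h_0=\rho_0/2$, and $c=3\rho_0/2$. For $z\in X$ and $y=\scal{\nu}{z}$,
\[
Q(z)-\eta(z)\le\frac{2\rho_0^2-y^2}{2\rho_0}-y-\frac{3\rho_0}2=-\frac{(y+\rho_0)^2}{2\rho_0}\le0,
\]
which is \ref{h:a}. If $\xi\in E_0$ has norm $\rho_0$, then $\xi-\sqrt{r'^2-\rho_0^2}\,\nu=P_Ez$ for some $z\in X$, and
\[
\eta(z)-Q(z)=\rho_0-\sqrt{r'^2-\rho_0^2}\le\frac{r''^2-r'^2}{\rho_0}\le\delta,
\]
which is \ref{h:b}. Since $h_0\ge r/3$ and $\rho_0/4\ge r/6$, we have $N^*\ge N$.
\end{proof}

By Proposition~\ref{p:ex}(\ref{x:box}) and Remark~\ref{r:main}(\ref{r:BR}), the algorithm of \cite{BR} has the optimal order of iterations for box constraints in $L^2$. Proposition~\ref{p:ex}(\ref{x:ball}) applies in particular when $L=0$ and $\omega=0$. In that case the problem amounts to finding in $X$ an approximate fixed point of the nonexpansive operator $\id-2\beta B_1$. Halpern's iteration achieves $O(1/N)$ when the output is unconstrained \cite{Lieder}. Requiring it to lie in a bounded set with nonempty interior costs at least a logarithmic factor, and for a ball it costs exactly that.

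\section{Conclusions}

The worst-case complexity of a four operator monotone inclusion with a priori information is given by the integral \eqref{e:I}, for every modulus of continuity and every curvature profile. The FBHF algorithm attains it after the addition of an inward force. A line search on the continuous operator alone loses at most a logarithmic factor, without knowledge of the modulus or the profile. The lower bounds proved here concern deterministic methods in spaces of large dimension. They are sharp over the class of sets with a given profile, and individually for balls and for the box in $L^2$. A particular set can be easier than its profile indicates, for instance when its flat parts have low dimension. We have not determined the complexity of each individual set, nor that of randomized methods.

\end{document}
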